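\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}

\title{Small Change: Near-Exact Audits of Proportional Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The axiom mPJR+ asks that a selection of $k$ out of $m$ candidate centers give each large, compact group among $n$ datapoints its share of nearby centers; its relaxation $\gamma$-mPJR+ stretches the permitted distances by a factor $\gamma$. He, Vollen, and Elkind gave an $O(mn\log n+mnk)$-time audit that either finds a violation of $\gamma$-mPJR+ or certifies $(\gamma+2)$-mPJR+. We replace the additive loss of $2$ by any $\eps\in[0,1]$, in every metric space. Our algorithm never errs, and its expected running time is $\tO(mnk+m\cdot\min\{nk^2,\ nk/\eps,\ k^6/\eps\})$. Thus, time $\tO(mnk)$ suffices for every fixed $\eps>0$, and even for $\eps=k^5/n$. Exact verification takes time $\tO(mnk^2)$, which improves on the minimum-cut approach by a factor of $n/k$. We also prove that, under the Orthogonal Vectors Hypothesis, an audit with $\eps\le 1/k$ requires time $(mnk)^{1-o(1)}$. Our algorithm is therefore essentially optimal for $k^5/n\le\eps\le 1/k$. The main tool is an algorithm that computes the exact maximum flow value at $T$ moments in a growing $n$-by-$k$ bipartite network in total time $\tO(nk+Tk^6)$.
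\end{abstract}

\section{Introduction}

A centroid clustering algorithm summarizes a dataset by a few centers. When the datapoints stand for people, or for items that all deserve attention, one may want this summary to be proportional: a compact group containing an $\ell/k$ fraction of the data should have $\ell$ of the $k$ centers close by. Standard methods such as $k$-means make no such promise. Their users therefore need a way to test a solution after it has been computed.

He, Vollen, and Elkind~\cite{HVE} proposed mPJR+ as the standard for such a test. This axiom can be satisfied on every instance and verified in polynomial time, but their verifiers use either $mn$ submodular minimizations or time exponential in $k$. Their main result is a faster test that inspects only \emph{default coalitions}, which are balls around unselected candidates. It runs in time $O(mn\log n+mnk)$, and it either exhibits a violation of $\gamma$-mPJR+ or certifies $(\gamma+2)$-mPJR+.

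The gap matters most in the central case $\gamma=1$, where a selection can pass the test although some group has to travel three times as far as the axiom allows. We ask how much of this gap is needed to obtain a running time close to $mnk$, and find that almost none of it is.

\subsection{Our Contributions}

Our main result (Theorem~\ref{thm:main}) is an audit that either exhibits a violation of $\gamma$-mPJR+ or certifies $(\gamma+\eps)$-mPJR+ in expected time
\[
\tO\bigl(mnk+m\cdot\min\{nk^2,\ nk/\eps,\ k^6/\eps\}\bigr).
\]
Here $\tO$ hides logarithmic factors and the subpolynomial overhead of a maximum flow algorithm (see Section~\ref{sec:prelim}). The audit covers all coalitions, leaves the quota unchanged, and does not depend on the dimension or the aspect ratio of the metric. Table~\ref{tab} compares it with earlier work.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
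Method & Certified factor & Running time\\
\midrule
Default coalitions~\cite{HVE} & $\gamma+2$ & $O(mn\log n+mnk)$\\
Subset enumeration~\cite{HVE} & exact & $O(2^k\,mn\log n)$\\
Minimum cuts~\cite{Spr}, run at every radius & exact & $\tO(mn^2k)$\\
\midrule
This paper & $\gamma+\eps$, any fixed $\eps>0$ & $\tO(mnk)$\\
This paper ($n\ge k^5$) & $\gamma+k^5/n$ & $\tO(mnk)$\\
This paper & exact & $\tO(mnk^2)$\\
\bottomrule
\end{tabular}
\caption{Audits for $\gamma$-mPJR+.}\label{tab}
\end{table}

The term $nk/\eps$ comes from rounding radii and applying the triangle inequality. Most of our work goes into the term $k^6/\eps$, which makes the price of accuracy independent of the number of datapoints. To obtain it, we use a small random sample to decide which agent--center pairs can be discarded without changing any flow value over a whole range of radii.

We complement the algorithm with a lower bound (Theorem~\ref{thm:lower}). Although only $O(mn)$ distances are relevant to an audit, accuracy $\eps\le 1/k$ requires time $(mnk)^{1-o(1)}$ under the Orthogonal Vectors Hypothesis. This matches our upper bound for $k^5/n\le\eps\le1/k$.

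\subsection{Related Work}

\paragraph{Proportionality and its verification.}
Proportionally fair clustering goes back to Chen et al.~\cite{CFLM}. Aziz et al.~\cite{ALMV} gave an always satisfiable axiom that awards several centers to large groups, and Kellerhals and Peters~\cite{KP} connected it to approval-based committee voting. In that setting, Brill and Peters~\cite{BP} formulated PJR+ and verified it by submodular minimization; mPJR+~\cite{HVE} is its metric version. Springham~\cite{Spr} replaced the submodular minimization by a minimum cut, verifying PJR+ in time $m(nk)^{1+o(1)}$. Lemma~\ref{lem:flow} below is his reduction in metric notation. A metric instance gives rise to up to $n$ such cut problems per candidate, and our contribution is to solve them together.

\paragraph{Sparsifying flow networks.}
We draw on several known ideas. Recursing on time while shrinking the graph is a standard approach to offline dynamic problems~\cite{Epp}. Lov\'asz~\cite{Lov} showed that one may delete edges entering a vertex without affecting any connectivity from a root, as long as the connectivity to that vertex is preserved; the same principle is used for fault-tolerant reachability~\cite{BCR}. Lemma~\ref{lem:local} adapts this argument. Estimating cuts by sampling is due to Karger~\cite{Kar}. For static assignment problems with few centers, Tokuyama and Nakano~\cite{TN} used sampling, as well as data structures indexed by pairs of centers. The new step here is Lemma~\ref{lem:sample}, which quickly finds a sparse network that is exact at all times in a given window. Finally, the phase structure of our lower bound is in the spirit of reductions for incremental matching and flow~\cite{Dah}.

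\section{Preliminaries}\label{sec:prelim}

An instance consists of a multiset $N$ of $n$ \emph{agents} and a set $M$ of $m$ \emph{candidates} in a metric space $(\mathcal U,d)$, together with an integer $k\le m$. We are given a \emph{center selection} $X\subseteq M$ with $|X|=k$. The \emph{quota} $q:=n/k$ need not be an integer. For $c\in M$, $S\subseteq N$, and $r\ge0$, write
\[
N(c,r):=\{i\in N\mid d(i,c)\le r\},\qquad
X_r(S):=\{x\in X\mid d(i,x)\le r\text{ for some }i\in S\},
\]
and, for nonempty $S$, let $r(c,S):=\max_{i\in S}d(i,c)$.

\begin{definition}[$\gamma$-mPJR+~\cite{HVE}]
Let $\gamma\ge1$. A \emph{$\gamma$-violation} is a pair $(c,S)$ with $c\in M\setminus X$ and $S\subseteq N$ such that $|S|\ge\ell q$ and $|X_{\gamma r(c,S)}(S)|<\ell$ for some $\ell\in[k]$. The selection $X$ satisfies \emph{$\gamma$-mPJR+} if there is no $\gamma$-violation. The case $\gamma=1$ is called mPJR+.
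\end{definition}

\begin{definition}[Audit]
A \emph{$(\gamma,\eps)$-audit} either returns a $\gamma$-violation or accepts, and it may accept only if $X$ satisfies $(\gamma+\eps)$-mPJR+.
\end{definition}

A $(\gamma,0)$-audit is an exact verifier, and the default-coalition test is a $(\gamma,2)$-audit.

\paragraph{Timed networks.}
A \emph{timed network} $G$ is a bipartite graph between a set $V$ of at most $n$ agents and a set $Z$ of $\kappa\le k$ centers. Each center $x$ has a capacity $b_x\in[0,n]$ that is a multiple of $1/k$. Each edge has a release time in $[T]$, where $T\le n$. Let $\Gamma_t(i)$ be the set of centers joined to $i$ by edges released at time $t$ or earlier. A \emph{flow at time $t$} puts nonnegative amounts $f(i,x)$ on these edges, with total at most $1$ at each agent and at most $b_x$ at each center $x$. A set in place of an index denotes a sum, as in $b(Y)=\sum_{x\in Y}b_x$. By the max-flow min-cut theorem, the maximum value of a flow at time $t$ is
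\begin{equation}\label{eq:cut}
\nu_G(t)=\min_{Y\subseteq Z}\Bigl(b(Y)+|\{i\in V\mid\Gamma_t(i)\not\subseteq Y\}|\Bigr).
\end{equation}

\paragraph{From violations to flows.}
Define the \emph{deficiency} of $c\in M\setminus X$ at radius $r$ as
\[
D_\gamma(c,r):=\max_{S\subseteq N(c,r)}\bigl(|S|-q\,|X_{\gamma r}(S)|\bigr).
\]

\begin{lemma}[cf.\ \cite{HVE,Spr}]\label{lem:flow}
\begin{enumerate}
\item[(a)] If $(c,S)$ is a $\gamma$-violation, then $D_\gamma(c,r(c,S))\ge q$. Conversely, if $D_\gamma(c,r)\ge q$, then every maximizer $S$ gives a $\gamma$-violation $(c,S)$.
\item[(b)] Let $Z\subseteq X$. Join $i\in N(c,r)$ to $x\in Z$ whenever $d(i,x)\le\gamma r$, give each center capacity $q$, and let $\nu$ be the maximum flow value. Then
\[
\max_{S\subseteq N(c,r)}\bigl(|S|-q\,|Z\cap X_{\gamma r}(S)|\bigr)=|N(c,r)|-\nu,
\]
and a maximizer can be read off a minimum cut.
\end{enumerate}
\end{lemma}

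\begin{proof}
The first claim in (a) follows from $|S|\ge\ell q$ and $|X_{\gamma r(c,S)}(S)|\le\ell-1$. For the converse, put $\ell:=|X_{\gamma r}(S)|+1$. Then $\ell q\le|S|\le n$, so $\ell\in[k]$, and $r(c,S)\le r$. For (b), equation~\eqref{eq:cut} gives $|N(c,r)|-\nu=\max_Y(|S_Y|-q|Y|)$, where $S_Y$ consists of the agents of $N(c,r)$ with no neighbor outside $Y$. The neighborhood of $S_Y$ lies in $Y$, and any $S$ with neighborhood $Y$ lies in $S_Y$. Hence the two maxima agree.
\end{proof}

\paragraph{Computational model.}
Evaluating, scaling, and comparing distances takes constant time. Let $\Phi$ be such that an integral maximum flow in a directed network of size $E\le(nk)^{O(1)}$, with integer capacities bounded by $(nk)^{O(1)}$, can be found in expected time $O(E\Phi)$. One can take $\Phi=(nk)^{o(1)}$, even deterministically~\cite{CKL,vdB}. A recent preprint of Wice~\cite{Wice} gives $\Phi=\log^{O(1)}(nk)$. The notation $\tO$ hides a factor $\Phi\cdot\log^{O(1)}(nk)$. The capacities in a timed network become integers after multiplication by $k$.

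We also use cycle cancelling with dynamic trees~\cite{ST,AJJST}. Given nonnegative weights on the $E$ edges of a bipartite graph, it finds, in time $O(E\log E)$, nonnegative weights that have the same sum at each vertex and are supported on a forest within that graph.

\section{The Cost of an Accurate Audit}\label{sec:lower}

We first observe that a sharper analysis of default coalitions cannot reduce the loss of $2$ (Section~\ref{sec:dc}). We then show that $mnk$ is the right running time to aim for (Section~\ref{sec:ov}).

\subsection{Default Coalitions Lose Exactly Two}\label{sec:dc}

For each $c$ and $\ell$, the test of~\cite{HVE} examines only the smallest ball $N(c,r)$ with at least $\ell q$ agents. Consider a tree metric in which agents $1$ and $2$ are attached to the only unselected candidate $c$ by edges of length $1$, and $k=2$ selected centers are attached to agent $1$ by edges of length $\gamma$. The only coalition examined is $\{1,2\}$, and it passes with factor $\gamma$. However, $q=1$, and agent $2$ is at distance $\gamma+2$ from both centers. So $(c,\{2\})$ is a $\gamma'$-violation for all $1\le\gamma'<\gamma+2$.

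\subsection{A Lower Bound from Orthogonal Vectors}\label{sec:ov}

In the \textsc{Orthogonal Vectors} problem we are given lists $\mathcal A,\mathcal B$ of vectors in $\{0,1\}^w$, and ask whether some $a\in\mathcal A$ and $b\in\mathcal B$ have inner product $0$. We use the Orthogonal Vectors Hypothesis (OVH) in the following form: for all constants $\xi,\delta>0$, no bounded-error randomized algorithm solves the instances with $|\mathcal A|=\Theta(|\mathcal B|^\xi)$ and $w=\lceil\log^2|\mathcal B|\rceil$ in time $O((|\mathcal A||\mathcal B|)^{1-\delta})$. It follows from the randomized Strong Exponential Time Hypothesis by the reduction of Williams~\cite{Wil}, with the variables split unevenly.

\begin{theorem}\label{thm:lower}
Fix $0<\alpha<1$, $\theta\ge\alpha$, and $0<\delta<1$. Under OVH, no $(1,1/k)$-audit runs in expected time $O((mnk)^{1-\delta})$. This holds even if $k=n^{\alpha+o(1)}$, $m=n^{\theta+o(1)}$, and all distances are integers smaller than $k$.
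\end{theorem}

The idea is to let one agent carry many vectors. As the radius grows, newly arrived agents push it from one group of centers to the next, and each move tests a new vector.

\begin{proof}
Suppose that $|\mathcal B|=P^2Q$, and index its vectors as $b^{j,p,h}$ with $j,p\in[P]$ and $h\in[Q]$. Append to each $a\in\mathcal A$ its complement, and append $w$ zeros to each vector of $\mathcal B$. Inner products are unchanged, and each $a$ now has exactly $w$ ones among $2w$ coordinates.

\medskip\noindent\emph{Construction.}
There is one unselected candidate $c_a$ for each $a\in\mathcal A$. The selection $X$ consists of the groups $Z_g=\{x_{g,z}\mid z\in[2w]\}$ for $g\in[2P]$, together with $2Pw+1$ dummy centers. Put $r_p:=P+p$. The agents are as follows.
\begin{itemize}
\item Each $x_{g,z}$ has $Q$ \emph{blockers}. They are at distance $r_1$ from $x_{g,z}$ and from each $c_a$ with $a_z=0$.
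\item For each $p\in[P]$ there are $wQ$ \emph{pushers of phase $p$}. They are at distance $r_p$ from every center in $Z_p$ and from every $c_a$.
\item For each $j\in[P]$ there is a \emph{class} of $wQ$ agents at distance $r_1$ from every $c_a$. It consists of $Q$ \emph{testers} $(j,h)$, $h\in[Q]$, and $(w-1)Q$ \emph{fillers}. For each $p\in[P]$, the fillers are at distance $r_p$ from every center in $Z_{j+p}$, and tester $(j,h)$ is at distance $r_p$ from those $x_{j+p,z}$ with $b^{j,p,h}_z=1$.
\item There are $Q-1$ \emph{loners} at distance $r_1$ from every $c_a$, and one dummy agent.
\end{itemize}
All other distances between distinct points equal $2P+1$. The nonzero distances lie in $[P+1,2P+1]$, so this is a metric. We have $k=6Pw+1$ and $n=kQ$, and hence $q=Q$. For a fixed $a$, call $x_{g,z}$ \emph{open} if $a_z=1$ and \emph{closed} otherwise.

\medskip\noindent\emph{Without an orthogonal pair, $X$ satisfies mPJR+.}
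Fix $a$. At radius $2P+1$ every agent reaches all of $X$, so the deficiency is $0$. At radius $r_p$ with $p\in[P]$, we assign the agents of $N(c_a,r_p)$ to centers within distance $r_p$, at most $Q$ per center. The blockers in this ball go to their own centers, which are closed. For $p'\le p$, the pushers of phase $p'$ fill the $w$ open centers of $Z_{p'}$. Class $j$ uses the open centers of $Z_{j+p}$. Each tester reaches one of these, because $a$ is not orthogonal to $b^{j,p,h}$. There are only $Q$ testers in the class, so they overload no center, and the fillers take the remaining places. Only the loners are left over. By Lemma~\ref{lem:flow}, $D_1(c_a,r_p)\le Q-1$ and there is no violation.

\medskip\noindent\emph{With an orthogonal pair, $X$ violates $(1+1/k)$-mPJR+.}
Let $a$ be orthogonal to $b^{j,p,h}$. Let $Y$ consist of all closed centers and the open centers of $Z_1,\dots,Z_{j+p-1}$. Let $S$ consist of the blockers of closed centers, the pushers of phases $1,\dots,p$, the classes $1,\dots,j-1$, tester $(j,h)$, and the loners. Then
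\[
|S|=2PwQ+(p+j-1)wQ+1+(Q-1)=(|Y|+1)\,Q.
\]
Moreover, $r(c_a,S)=r_p$. We have $X_{r_p}(S)\subseteq Y$, since the tester reaches only closed centers in $Z_{j+p}$. Distances are integers and $r_p<k$, so stretching $r_p$ by $1+1/k$ adds no center. Thus $(c_a,S)$ is a $(1+1/k)$-violation.

\medskip\noindent\emph{Parameters.}
Apply OVH with $\xi=\theta/(1+\alpha)$. Let $s:=|\mathcal B|^{1/(1+\alpha)}$, $P:=\lceil s^\alpha\rceil$, and $Q:=\lceil s^{1-\alpha}\rceil$, and pad $\mathcal B$ with duplicates. Then $n=s^{1+o(1)}$, $k=s^{\alpha+o(1)}$, and $m=|\mathcal A|+k=s^{\theta+o(1)}$, so $mnk=(|\mathcal A||\mathcal B|)^{1+o(1)}$. Each distance can be computed from the vectors in constant time. An audit with the stated running time, stopped after three times its expected time bound, would therefore refute OVH.
\end{proof}

\section{Efficient Verification via Pruned Networks}\label{sec:upper}

We now turn to our main result. Throughout, $1/0$ is read as $\infty$.

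\begin{theorem}\label{thm:main}
For every $\gamma\ge1$ and $\eps\in[0,1]$, there is a $(\gamma,\eps)$-audit that is always correct and runs in expected time
\[
\tO\bigl(mnk+m\cdot\min\{nk^2,\ nk/\eps,\ k^6/\eps\}\bigr).
\]
If each unselected candidate has at most $T$ distinct distances to agents, then $\gamma$-mPJR+ can also be verified exactly in expected time $\tO(mnk+mTk^6)$. The hidden factors do not depend on $\gamma$ or $\eps$.
\end{theorem}

For a fixed candidate, the networks of Lemma~\ref{lem:flow} grow with the radius, so they form a timed network. We identify edges that can be deleted within a window of time (Section~\ref{sec:window}), show how to find them (Section~\ref{sec:sample}), and recurse on windows to compute all flow values (Section~\ref{sec:profile}). The triangle inequality enters only in Section~\ref{sec:audit}, where we prove the theorem.

\subsection{Cuts Within a Time Window}\label{sec:window}

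Fix a timed network $G$, a window of times $[s,e]$, and an integer $F\ge\nu_G(e)-\nu_G(s)$.

Compute a maximum flow $f$ at time $s$. Introduce a dummy center $0$, put $f(i,0):=1-f(i,Z)$, and cancel cycles. The support of $f$ is now a forest on $V\cup Z\cup\{0\}$. It has at most $|V|+\kappa$ edges and meets every agent, so at most $\kappa$ agents have two or more edges in it. We call these agents \emph{split}. Every other agent $i$ has a \emph{home}: the unique $x\in Z\cup\{0\}$ with $f(i,x)=1$.

An edge is \emph{old} if it is released by time $s$, and \emph{new} if it is released in $(s,e]$. For $y\in Z$ and $x\in(Z\cup\{0\})\setminus\{y\}$, the \emph{list} $L_{xy}$ consists of the old edges $(i,y)$ such that $i$ has home $x$. Pruning will delete only listed edges. These carry no flow in $f$, so $f$ remains a maximum flow at time $s$.

For $t\in[s,e]$ and $Y\subseteq Z$, put $Y^+:=Y\cup\{0\}$ and
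\[
\sigma(Y):=b(Y)-f(V,Y),\qquad
h^i_t(Y):=\one[\Gamma_t(i)\not\subseteq Y]-f(i,Z\setminus Y),\qquad
h_t:=\sum_{i\in V}h_t^i .
\]
Subtracting the value of $f$ from \eqref{eq:cut} gives
\begin{equation}\label{eq:res}
\nu_G(t)-\nu_G(s)=\min_{Y\subseteq Z}\bigl(\sigma(Y)+h_t(Y)\bigr).
\end{equation}
The function $\sigma$ is nonnegative and nondecreasing under inclusion. Each $h_t^i$ takes values in $[0,1]$, and it is submodular because $\one[\Gamma_t(i)\subseteq Y]$ is supermodular in $Y$. If $i$ has home $x$, then
\begin{equation}\label{eq:home}
h_t^i(Y)=\one[\,x\in Y^+\text{ and }\Gamma_t(i)\not\subseteq Y\,].
\end{equation}

We prune at one center at a time. Fix $y\in Z$ and define
\[
\lambda_t:=\min_{W\subseteq Z\setminus\{y\}}h_t(W).
\]
The next lemma says that this is the only quantity we need to protect. Primes refer to the pruned network, with the same flow $f$.

\begin{lemma}\label{lem:local}
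Let $G'$ arise from $G$ by deleting listed edges that end at $y$. If $\lambda'_t\ge\min\{F,\lambda_t\}$ for some $t\in[s,e]$, then $\nu_{G'}(t)=\nu_G(t)$.
\end{lemma}

\begin{proof}
We have $\nu_{G'}(t)\le\nu_G(t)$ and $\nu_{G'}(s)=\nu_G(s)$. By \eqref{eq:res}, it suffices to show that $\sigma(Y)+h'_t(Y)\ge\nu_G(t)-\nu_G(s)$ for every $Y\subseteq Z$. If $y\in Y$, this holds because $h'_t(Y)=h_t(Y)$. If $y\notin Y$ and $\lambda'_t\ge F$, it holds by the choice of $F$.

In the remaining case, $y\notin Y$ and $\lambda'_t\ge\lambda_t$. Let $W$ attain $\lambda_t$. Then
\[
\lambda_t\le\lambda'_t\le h'_t(W)\le h_t(W)=\lambda_t .
\]
So $W$ also attains $\lambda'_t$. Furthermore, deletions cannot increase any term $h^i_t(W)$, so none of these terms has changed. An agent $i$ who lost an edge had $y\in\Gamma_t(i)\setminus W$, and therefore still has a neighbor outside $W$ at time $t$. This neighbor is also outside $Y\cap W$. It follows that $h'_t(Y\cap W)=h_t(Y\cap W)$. Since $y\notin Y\cup W$, submodularity gives
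\[
h'_t(Y)\ge h'_t(Y\cap W)+h'_t(Y\cup W)-h'_t(W)\ge h_t(Y\cap W).
\]
Adding $\sigma(Y)\ge\sigma(Y\cap W)$ and applying \eqref{eq:res} completes the proof.
\end{proof}

Let $H:=(Z\setminus\{y\})^+$, so that $|H|=\kappa$, and let $n_x:=|L_{xy}|$ for $x\in H$. Let $I$ be the set of agents with a listed edge to $y$, and put $g_t:=\sum_{i\notin I}h^i_t$. To \emph{prune with caps $(u_x)_{x\in H}$} means to keep $\min\{n_x,u_x\}$ arbitrary edges of each list $L_{xy}$ and delete the rest. By \eqref{eq:home}, for every $W\subseteq Z\setminus\{y\}$,
\begin{equation}\label{eq:caps}
h_t(W)=g_t(W)+\sum_{x\in W^+}n_x,\qquad
h'_t(W)\ge g_t(W)+\sum_{x\in W^+}\min\{n_x,u_x\}.
\end{equation}

A first consequence is that the \emph{uniform caps} $u_x=F$ preserve all flow values in the window. Indeed, for each $W$, \eqref{eq:caps} gives $h'_t(W)\ge\min\{F,h_t(W)\}$, so Lemma~\ref{lem:local} applies. Uniform caps leave at most $\kappa F$ listed edges at $y$.

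\subsection{Choosing Caps by Sampling}\label{sec:sample}

We next reduce the number of listed edges at $y$ from $\kappa F$ to $4F$. A sample of the agents gives caps that protect every $\lambda_t$ up to an error of $3F/\kappa$. We then raise each cap by this amount. This removes the error altogether: a cut either crosses a shortened list and gains the full amount, or it crosses none and has lost nothing. Let $|G|$ denote the number of agents and edges of $G$.

\begin{lemma}\label{lem:sample}
Suppose that $F\ge2\kappa^2$ is a multiple of $\kappa$. Given the numbers $n_x$, one can compute in expected time $\tO(|G|/\kappa+\kappa^2)$ integer caps with $u(H)\le4F$ and the following property. With probability at least
\[
1-2T\,2^\kappa\exp\bigl(-F/(12\kappa^4)\bigr),
\]
pruning with these caps preserves $\nu_G(t)$ for all $t\in[s,e]$.
\end{lemma}

\begin{proof}
Put $\eta:=F/\kappa$. Below, $t$ ranges over $[s,e]$ and $W$ over the subsets of $Z\setminus\{y\}$.

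\medskip\noindent\emph{The sample.}
Let $p:=\lceil|V|/\kappa^2\rceil$. Pad $V$ with blanks to $\kappa^2p$ entries, and draw $p$ entries independently and uniformly. Discard the draws that are blanks, split agents, members of $I$, or agents with home $y$. Let $\tilde g_t(W)$ be $\kappa^2$ times the number of remaining draws $i$ with $h^i_t(W)=1$.

Let $g^\circ_t(W)$ be the contribution of the non-split agents to $g_t(W)$. Then $0\le g_t(W)-g^\circ_t(W)\le\kappa\le\eta/2$. By \eqref{eq:home}, agents with home $y$ contribute nothing, and $\tilde g_t(W)/\kappa^2$ is binomial with mean $g^\circ_t(W)/\kappa^2$. For a binomial variable $B$, a number $K>0$, and $0<\delta\le1$, the Chernoff bounds give
\[
\Pr\bigl[\,|\min\{B,K\}-\min\{\mathbb EB,K\}|>\delta K\,\bigr]\le2\exp(-\delta^2K/3).
\]
(Use both tails if $\mathbb EB\le K$, and the lower tail otherwise.) Take $K=F/\kappa^2$ and $\delta=1/(2\kappa)$, so that $\kappa^2\delta K=\eta/2$, and apply a union bound. With the probability claimed in the lemma, $\min\{\tilde g_t(W),F\}$ and $\min\{g_t(W),F\}$ differ by at most $\eta$ for all $t$ and $W$. In that event,
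\begin{equation}\label{eq:good}
\bigl|\min\{\tilde g_t(W)+a,F\}-\min\{g_t(W)+a,F\}\bigr|\le\eta
\qquad\text{for all $t$, $W$, and $a\ge0$.}
\end{equation}

\medskip\noindent\emph{The caps.}
Define a directed network $J_t$ whose nodes are a source, the elements of $Z\cup\{0\}$, and one node for each remaining draw. Its sink is $y$. It has
\begin{itemize}
\item an arc of capacity $F$ from the source to $0$;
\item for each remaining draw $i$, an arc from the home of $i$ to $i$, and arcs from $i$ to the centers in $\Gamma_t(i)$, all of capacity $\kappa^2$;
\item for each $x\in H$, a \emph{direct arc} of capacity $n_x$ from $x$ to $y$.
\end{itemize}
Consider the cuts whose source side meets $Z\cup\{0\}$ in $W^+$. If the draws are placed optimally, their arcs contribute exactly $\tilde g_t(W)$ to such a cut. The maximum flow value of $J_t$ is therefore
\begin{equation}\label{eq:mu}
\mu_t=\min\Bigl\{F,\ \min_W\Bigl(\tilde g_t(W)+\sum_{x\in W^+}n_x\Bigr)\Bigr\}.
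\end{equation}
The network $J_t$ only gains arcs as $t$ grows. For each $j\in[\kappa]$ with $j\eta\le\mu_e$, use binary search to find the first time $t_j$ with $\mu_{t_j}\ge j\eta$. Starting from the zero flow, compute maximum flows $\varphi_1,\varphi_2,\dots$ in $J_{t_1},J_{t_2},\dots$, each by augmenting the previous one. When augmenting, omit the residual arcs that leave the sink. This does not affect the value attained, and it ensures that the flow on a direct arc never decreases.

Let $v_x$ be the final flow on the direct arc from $x$, and set
\[
u_x:=v_x+3\eta .
\]
Then $v_x\le n_x$ and $u(H)\le F+3\eta\kappa=4F$. We have solved $O(\kappa\log(2T))$ maximum flow problems on networks of size at most a constant times that of $J_e$. The expected size of $J_e$ is $O(|G|/\kappa^2+\kappa)$, which gives the stated running time.

\medskip\noindent\emph{Exactness.}
We first claim that
\begin{equation}\label{eq:v}
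\tilde g_t(W)+v(W^+)\ge\mu_t-\eta\qquad\text{for all $t$ and $W$.}
\end{equation}
Let $j:=\lfloor\mu_t/\eta\rfloor$. If $j=0$, the right-hand side is negative. Otherwise $t_j\le t$, so $\varphi_j$ is a flow in $J_t$. Its value is at least $j\eta>\mu_t-\eta$, and it sends at most $v_x$ along the direct arc from $x$. Bounding its value by the cut for $W$ proves \eqref{eq:v}.

Now assume \eqref{eq:good}. Together with \eqref{eq:caps} and \eqref{eq:mu}, it gives $\mu_t\ge\min\{F,\lambda_t\}-\eta$. Using \eqref{eq:good} once more, and then \eqref{eq:v} and $\mu_t\le F$, we obtain
\begin{equation}\label{eq:approx}
g_t(W)+v(W^+)\ \ge\ \min\{\tilde g_t(W)+v(W^+),F\}-\eta\ \ge\ \mu_t-2\eta\ \ge\ \min\{F,\lambda_t\}-3\eta .
\end{equation}
Fix $t$ and $W$. If $n_x\le u_x$ for all $x\in W^+$, then \eqref{eq:caps} gives $h'_t(W)\ge h_t(W)\ge\lambda_t$. Otherwise $\min\{n_x,u_x\}=v_x+3\eta$ for some $x\in W^+$, while $\min\{n_x,u_x\}\ge v_x$ for all others. Then \eqref{eq:caps} and \eqref{eq:approx} give $h'_t(W)\ge\min\{F,\lambda_t\}$. Hence $\lambda'_t\ge\min\{F,\lambda_t\}$ for every $t$, and Lemma~\ref{lem:local} applies.
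\end{proof}

\subsection{Computing All Flow Values}\label{sec:profile}

\begin{theorem}\label{thm:profile}
Given a timed network $G$ with $\kappa\ge1$ centers, one can compute numbers $\hat\nu(1),\dots,\hat\nu(T)$ in expected time
\[
\tO\bigl(n\kappa+\min\{n\kappa^2,\ Tn\kappa,\ T\kappa^6\}\bigr)
\]
such that $\hat\nu(t)\le\nu_G(t)$ always holds for all $t$, and with probability at least $1/2$ equality holds for all $t$.
\end{theorem}

\begin{proof}
One maximum flow computation for each time gives the bound $\tO(Tn\kappa)$. The other two bounds come from the \emph{uniform} and \emph{sampled} variants of the following recursive procedure; we run whichever of the three methods has the best bound. Let
\[
F_0:=\bigl\lceil12\kappa^4\ln(4\kappa\,2^\kappa T^2)\bigr\rceil=O(\kappa^5\log(2T)).
\]
A call receives a network $G$ and a window $[s,e]$, initially $[1,T]$, and proceeds as follows.
\begin{enumerate}
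\item Drop the edges released after $e$. If $s=e$, compute and return $\nu_G(s)$.
\item Compute $\Delta:=\nu_G(e)-\nu_G(s)$, the flow $f$, the homes, and the lists.
\item For each $y\in Z$ in turn, prune the current network at $y$. In the uniform variant, use uniform caps with $F:=\lceil\Delta\rceil$. In the sampled variant, use Lemma~\ref{lem:sample} with a fresh sample, where $F$ is the least multiple of $\kappa$ that is at least $\max\{\Delta,F_0\}$.
\item Remove all agents without edges. If an agent has home $x\in Z$ and no edge other than the one to $x$, \emph{freeze} it: remove it and decrease $b_x$ by $1$.
\item Recurse on the resulting network with each half of $[s,e]$. Return the values obtained, each increased by the number of agents frozen in Step~4.
\end{enumerate}

\medskip\noindent\emph{Correctness.}
Capacities stay nonnegative in Step~4 because $f$ is feasible. For $t\ge s$, freezing an agent with home $x$ decreases the expression in \eqref{eq:cut} by exactly $1$ for every $Y$: through its first term if $x\in Y$, and through its second otherwise. Step~5 compensates for this.

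Pruning never increases a flow value and always preserves the value at time $s$. Hence the outputs never exceed the true values, and $F$ remains an upper bound on the increase in flow over the window throughout Step~3. In the uniform variant, all outputs are exact. In the sampled variant, fewer than $T$ calls reach Step~3, so Lemma~\ref{lem:sample} is used at most $\kappa T$ times. Its guarantee holds conditionally on all earlier choices. The probability that some use fails is thus at most $2\kappa T^2\,2^\kappa\exp(-F_0/(12\kappa^4))\le1/2$.

\medskip\noindent\emph{Running time.}
The recursion has $O(\log(2T))$ levels and fewer than $2T$ calls. A call on a network $G$ takes expected time $\tO(|G|+\kappa^2)$ in the uniform variant and $\tO(|G|+\kappa^3)$ in the sampled variant, excluding its recursive calls. The initial network has size $O(n\kappa)$. It remains to bound the total size of the networks produced in Step~4.

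In such a network, the split agents have at most $\kappa^2$ edges. Every other agent has a listed or new edge, and at most one further edge, which leads to its home. The size is therefore $O(\kappa^2)$ plus a constant times the number of listed and new edges.

The windows on one level are disjoint, so that level has at most $n\kappa$ new edges in total. Moreover, the values of $\Delta$ on one level sum to at most $n$. Indeed, Steps~3 and~4 cannot increase $\nu_G(e)-\nu_G(s)$, even if a sample is bad, and flow values are nondecreasing in time. So the values of $\Delta$ in two sibling calls sum to at most the value in their parent.

The uniform variant leaves at most $\kappa^2(\Delta+1)$ listed edges in a call. Since $T\le n$, its total time is $\tO(n\kappa^2)$. The sampled variant leaves at most $4\kappa F\le4\kappa(\Delta+F_0+\kappa)$ listed edges. Its total time is $\tO(n\kappa+T\kappa F_0)=\tO(n\kappa+T\kappa^6)$.
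\end{proof}

\subsection{From Flow Values to Audits}\label{sec:audit}

For exact verification we apply Theorem~\ref{thm:profile} once per candidate. For $\eps>0$ we first thin out the radii. Many radii may survive if the aspect ratio is large, but each center needs to appear in the network for only a few of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Exact verification.}
Fix $c\in M\setminus X$, and let $\rho_1<\dots<\rho_T$ be its distinct distances to agents. Build a timed network on $N$ and $X$ with all capacities equal to $q$. The edge $(i,x)$ is released at the first $t$ with $d(i,c)\le\rho_t$ and $d(i,x)\le\gamma\rho_t$, and is absent if there is no such $t$. With binary search, this takes time $\tO(nk)$. By Lemma~\ref{lem:flow}, there is a $\gamma$-violation at $c$ if and only if
\[
|N(c,\rho_t)|-\nu_G(t)\ge q\qquad\text{for some }t .
\]
Test this condition with the numbers $\hat\nu(t)$ from Theorem~\ref{thm:profile}. They never exceed the true values, so if no $t$ meets the condition, there is no violation at $c$. Otherwise, take one $t$ that meets it and compute a minimum cut at time $t$ in the unpruned network. If the cut confirms the condition, return the resulting violation; if not, repeat with fresh randomness. The expected number of attempts is at most $2$. Accept if no candidate yields a violation.

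This verifier is always correct and takes expected time $\tO(mnk+m\min\{nk^2,Tk^6\})$. That proves the second statement of the theorem. It also proves the first for $\eps<1/(nk)$, where the minimum equals $nk^2$. From now on let $\eps\ge1/(nk)$, so that $\tO$ absorbs $\log(1/\eps)$.

\medskip\noindent\emph{Thinning the radii.}
Put $\bar\gamma:=\gamma+\eps/2$ and $\beta:=(\gamma+\eps)/\bar\gamma$. For each $c\in M\setminus X$, form a set $R_c$ from the distances $\{d(i,c)\mid i\in N\}$: repeatedly put the largest remaining distance $\rho$ into $R_c$, and discard all distances $r$ with $\beta r\ge\rho$. Each element of $R_c$ is more than $\beta$ times the next smaller one, and each distance $r$ has some $\rho\in R_c$ with $r\le\rho\le\beta r$.

It suffices to test whether $D_{\bar\gamma}(c,\rho)\ge q$ for some $c$ and $\rho\in R_c$. If so, Lemma~\ref{lem:flow} gives a $\bar\gamma$-violation, which is also a $\gamma$-violation. Conversely, let $(c,S)$ be a $(\gamma+\eps)$-violation, and choose $\rho\in R_c$ with $r(c,S)\le\rho\le\beta\,r(c,S)$. Then $S\subseteq N(c,\rho)$ and $\bar\gamma\rho\le(\gamma+\eps)\,r(c,S)$, so $D_{\bar\gamma}(c,\rho)\ge q$.

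\medskip\noindent\emph{Blocks of radii.}
Let $\Lambda:=\lceil(8/\eps)\ln(8/\eps)\rceil$. We claim that
\begin{equation}\label{eq:block}
\beta^\Lambda\ge\frac{\bar\gamma+1}{\bar\gamma-1}.
\end{equation}
We have $\ln\beta\ge\eps/(4\bar\gamma)$, and hence $\Lambda\ln\beta\ge(2/\bar\gamma)\ln(8/\eps)$. If $\bar\gamma\le2$, the logarithm of the right-hand side of \eqref{eq:block} is at most $\ln(6/\eps)$. If $\bar\gamma>2$, it is at most $2/(\bar\gamma-1)\le4/\bar\gamma$. As $\ln8>2$, the claim follows in both cases.

Fix $c$ and cut the sorted set $R_c$ into consecutive blocks of $\Lambda$ radii, the last possibly shorter. For a block with smallest radius $\rho^-$ and largest radius $\rho^+$, call a center $x\in X$
\[
\text{\emph{near} if } d(c,x)\le(\bar\gamma-1)\rho^-,\qquad
\text{\emph{far} if } d(c,x)>(\bar\gamma+1)\rho^+,\qquad
\text{\emph{active} otherwise.}
\]
Classifying all centers for all blocks takes time $O(nk)$.

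Each center $x$ is active in at most two blocks. Otherwise, it is active in two blocks separated by a full block. Let $\rho$ be the largest radius of the earlier one and $\rho'$ the smallest radius of the later one. Then $(\bar\gamma-1)\rho'<d(c,x)\le(\bar\gamma+1)\rho$ and $\rho'>\beta^\Lambda\rho$, contradicting \eqref{eq:block}.

\medskip\noindent\emph{Testing a block.}
Suppose that a block has $a$ near centers and the set $Z$ of active centers. Let $\rho$ be one of its radii. By the triangle inequality, each agent of $N(c,\rho)$ is within distance $\bar\gamma\rho$ of every near center and of no far center. Hence $|X_{\bar\gamma\rho}(S)|=a+|Z\cap X_{\bar\gamma\rho}(S)|$ for each nonempty $S\subseteq N(c,\rho)$.

Build a timed network $G$ as before, using the factor $\bar\gamma$, the centers $Z$, and the radii $\rho_1<\rho_2<\cdots$ of this block. The empty coalition cannot attain a positive deficiency, so Lemma~\ref{lem:flow}(b) gives
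\[
D_{\bar\gamma}(c,\rho_t)\ge q\quad\Longleftrightarrow\quad|N(c,\rho_t)|-\nu_G(t)\ge(a+1)\,q .
\]
If $Z=\varnothing$, then $\nu_G=0$ and we do not build the network. The test then takes constant time per radius once the agents are sorted, and the witness is $N(c,\rho_t)$. Otherwise, we apply Theorem~\ref{thm:profile} with $T\le\min\{n,\Lambda\}$, confirming or repeating as in the exact case.

The numbers of active centers in the blocks are each at most $k$ and sum to at most $2k$. The expected time for $c$ is therefore $\tO(nk+\min\{nk^2,\Lambda nk,\Lambda k^6\})$. Since $\Lambda=O(\eps^{-1}\log(2nk))$, summing over the candidates proves the theorem.
\end{proof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:main} settles the complexity of auditing in the following ranges.

\begin{corollary}
On instances with $n\ge k^6$, each of the following tasks can be solved in expected time $\tO(mnk)$, and under OVH neither can be solved in expected time $O((mnk)^{1-\delta})$ for any $\delta>0$:
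\begin{enumerate}
\item[(a)] a $(1,\eps)$-audit, for any $\eps=\eps(n,k)$ with $k^5/n\le\eps\le1/k$;
\item[(b)] exact verification of mPJR+ when all distances are integers smaller than $n/k^5$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are the two statements of Theorem~\ref{thm:main}. For the lower bounds, apply Theorem~\ref{thm:lower} with $\alpha<1/6$. All sufficiently large instances constructed there have $n\ge k^6$ and integer distances below $k\le n/k^5$, and a solution to either task distinguishes the two cases in its proof.
\end{proof}

\section{Discussion}

\paragraph{Accuracy improves with the size of the dataset.}
For a given number of centers, the error attainable in time $\tO(mnk)$ decreases as $1/n$. For metrics with few distinct values, such as the Hamming distance on a moderate number of features, the error vanishes altogether. Thus, as far as asymptotic running time is concerned, there is no need to restrict the coalitions that an audit protects.

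\paragraph{Limitations and future directions.}
Our bounds rely on fast maximum flow algorithms, and they match the running time of the default-coalition test only up to the factors hidden in $\tO$. That test is deterministic and much simpler to implement, and we make no claim about performance in practice. The exponent in $k^6/\eps$ may well be improvable. For exact verification with arbitrary distances, a factor of $k$ remains between our upper bound $\tO(mnk^2)$ and our conditional lower bound $(mnk)^{1-o(1)}$. Finally, Theorem~\ref{thm:lower} does not cover constant $\eps$, where a faster audit may exist.

\end{document}
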